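\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\bd}{\overrightarrow{\partial}}

\begin{document}

\title{\textsf{Perfect simulation for geometrically ergodic unilateral fields}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-point unilateral Markov fields with values in a Borel
space. We assume a drift condition and two overlap conditions, whose
constants may be arbitrarily small. The field is then geometrically
ergodic, and its equilibrium law on a square of side $L$ can be sampled
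exactly with $L^2+O(L)$ random variables on average. Given the first two
conditions, the third is also necessary for geometric ergodicity. The
result covers fields which are not uniformly ergodic, including some
which are not finitary factors of any i.i.d. field. We also show that
every uniformly ergodic kernel admits coupling from the past.
\end{abstract}

Mathematics Subject Classification 2020: Primary 60K35, 65C05;

Secondary 60G60, 60J05.

Key words and phrases: Unilateral fields, Dominated coupling from the
past, Drift condition, Oriented percolation.

\section{Introduction}

Let $E$ be a Borel space and let $K(\cdot|y_1,y_2)$ be a transition
kernel from $E^2$ to $E$. The {\it parents} of a site $v=(i,j)\in\Z^2$
are $(i-1,j)$ and $(i,j-1)$. Its {\it ancestors} are the sites $u\le v$
in the coordinatewise order. We write $h(v)=i+j$ and call
$D_t=\{v:h(v)=t\}$ a {\it diagonal}. For $S\subset\Z^2$, let $\bd S$ be
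the set of sites outside $S$ with a child in $S$, and $\partial_IS$ the
set of sites of $S$ with a parent outside $S$.

Given a boundary condition $x$ on $\bd S$, the {\it unilateral field}
$\mathbf X^x$ on $S$ is generated one diagonal at a time. The sites of a
diagonal are drawn independently from $K$, given the values at their
parents. This makes sense when $S$ is finite, a quadrant, or the
half-plane above a diagonal. Such fields were studied by Pickard
\cite{Pi} and by Galbraith and Walley \cite{GW}. A {\it stationary
unilateral field} is a translation invariant field $\mathbf X'$ on
$\Z^2$ in which each diagonal has the above conditional law given all
the lower ones. The kernel is {\it uniformly ergodic} if, for the field
in a quadrant, the law on any translated box tends in total variation to
that of $\mathbf X'$ as the box moves away from both axes, uniformly in
the boundary condition.

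De Santis and Piccioni \cite{DP} considered kernels satisfying
\begin{equation}\label{doeblin}
K(\cdot|y_1,y_2)\ge\delta\phi(\cdot)\quad\hbox{for all }y_1,y_2\in E,
\qquad\delta\ge1-p_c,
\end{equation}
where $\phi$ is a probability measure and $p_c$ is the critical value of
oriented site percolation. Their main theorem gives uniform ergodicity
and an exact sampler for $\mathbf X'$ on any box $\Lambda$. When
$\delta>1-p_c$, the sampler needs on average $O(|\partial_I\Lambda|)$
variables outside $\Lambda$. They also gave block versions of the
algorithm, and left open the description of the kernels to which these
apply, and of the uniformly ergodic kernels.

A unilateral field is the space-time diagram of a one-dimensional
probabilistic cellular automaton, and for finite $E$ much more is known
in that language. Van den Berg and Steif \cite{BS} applied coupling from
the past \cite{PW} to monotone automata. Further sufficient conditions
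appear in \cite{BMM,MST}. The closest result to ours is due to B\'erard
\cite{Be}. He constructs a local coupling from the past, with
exponential tails, whenever $E$ is finite, the minorization in
(\ref{doeblin}) holds for some $\delta>0$, and convergence to
equilibrium is exponentially fast, uniformly in the initial
configuration. All these results concern uniformly ergodic systems. For a
single Markov chain, uniform ergodicity corresponds to ordinary coupling
from the past \cite{FT}, and Kendall \cite{Ke} proved that geometric
ergodicity suffices for {\it dominated} coupling from the past.

Our main result, Theorem \ref{main}, is a counterpart of Kendall's
theorem for fields. We assume a drift condition for a possibly unbounded
function $V$, and a positive overlap of the laws $K(\cdot|y_1,y_2)$ on
each level set of $V$. Under these conditions, geometric ergodicity is
equivalent to the following property: for some $\alpha<1/2$, two fields
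started from a segment of length $w$ have a fixed positive overlap after
$w^\alpha$ steps. When it holds, the equilibrium law on a box can be
sampled exactly at the cost obtained in \cite{DP}.

This goes beyond \cite{DP,Be} in two ways. First, the state space is
arbitrary and neither a global minorization nor uniform ergodicity is
needed. For instance, we cover all contractive nonlinear autoregressions
whose noise has a density and some fractional moment. Some of these are
not finitary factors of i.i.d. fields, so no algorithm of the type used
in \cite{DP,Be} can sample them. Second, the exponential rate is a
conclusion, and only a polynomial rate is assumed. This weakens the
hypothesis of \cite{Be} for two-point kernels even when $E$ is finite.
As in \cite{Be,Ke}, the algorithm relies on update maps which may be hard
to evaluate in practice. Ours are built from $K$ on one square of fixed
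size.

Section \ref{overlap} compares pairs of boundary conditions. Section
\ref{coupling} turns these comparisons into a coupling of all boundary
conditions on triangular blocks. Section \ref{domination} constructs the
dominating field and proves the main theorem. Section \ref{uniform}
characterizes the uniformly ergodic kernels and shows that all of them
can be simulated, whatever their rate. Section \ref{examples} contains
examples.

\section{Overlap of unilateral fields}\label{overlap}

We put $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. The {\it overlap}
$\ov(\mu,\nu)$ is the total mass of $\mu\wedge\nu$, which equals
$1-\|\mu-\nu\|$ for probability measures. It is jointly concave, and the
overlap of two product measures is at least the product of the overlaps
of their factors. Kernels between Borel spaces admit jointly measurable
densities and disintegrations, and can be realized as measurable
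functions of a uniform variable \cite{Ka}. We use these facts freely.

\begin{assumption}\label{drift}
There are a measurable $V:E\to[1,\infty)$ and constants $b\ge1$,
$0<\lambda<1$ such that, for every finite $S$, every $x\in E^{\bd S}$
and every $v\in S$,
\[
\EE V(X^x_v)\le b\Big(1+\sum_{u\in\bd S,\ u\le v}
\lambda^{h(v)-h(u)}V(x_u)\Big).
\]
\end{assumption}

Every kernel satisfies this with $V\equiv1$. By iteration, it also
follows from the Foster--Lyapunov inequality
$\int V\,dK(\cdot|y_1,y_2)\le c_1V(y_1)+c_2V(y_2)+c_3$, with nonnegative
constants and $c_1+c_2<1$. For a vector $x$, we write $V^*(x)$ for the
maximum and $\bar V(x)$ for the average of $V$ over its entries.

\begin{assumption}\label{local}
For every $R$ there is $\delta_R\in(0,1]$ such that
$\ov(K(\cdot|y),K(\cdot|y'))\ge\delta_R$ whenever $y,y'\in E^2$ and
$V^*(y),V^*(y')\le R$.
\end{assumption}

A {\it segment} is a set of consecutive sites of a diagonal. For
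$x\in E^w$, let
\[
P_1(x)=\bigotimes_{i=1}^{w-1}K(\cdot|x_i,x_{i+1}).
\]
Iterating gives the {\it narrowing chain}, whose law after $t<w$ steps
is a measure $P_t(x)$ on $E^{w-t}$. It describes the field at those sites
whose ancestors on the initial diagonal all lie in a given segment.

\begin{assumption}\label{segment}
There are $\eta\in(0,1)$ and $\alpha\in(0,1/2)$ with the following
property. Put $k(w)=\lceil w^\alpha\rceil$. For each $M$, for all
sufficiently large $w$,
\begin{equation}\label{seg}
\ov(P_{k(w)}(x),P_{k(w)}(x'))\ge\eta\quad
\hbox{if }x,x'\in E^w,\ \ \bar V(x),\bar V(x')\le M.
\end{equation}
\end{assumption}

The three assumptions are in force until the statement of Theorem
\ref{main}.

We also need the field on all the descendants of a segment. Let
$z=(z_s)_{s\ge1}$, with $z_s=(z_s^-,z_s^+)\in E^2$, be a sequence of
{\it lateral values}. Step $s$ of the {\it widening chain} appends
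$z_s^-$ and $z_s^+$ to the two ends of the current vector and then
applies $P_1$. Its law after $t$ steps from $x\in E^w$ is a measure
$P^z_t(x)$ on $E^{w+t}$. Each entry of $z_s$ has at most $t-s+2$
descendants at time $t$. Hence, for any set $A$ of sites at time $t$,
Assumption \ref{drift} gives
\begin{equation}\label{mean}
\sum_{v\in A}\EE V(X_v)\le b|A|\big(1+\lambda^tw\bar V(x)\big)
+\sum_{s=1}^ta_{t-s}V^*(z_s),
\end{equation}
where $a_j=2b(j+2)\lambda^{j+1}$. The narrowing chain satisfies the same
bound without the last sum.

Assumption \ref{segment} lets us match two widening chains except on two
short intervals at their ends. The next lemma repeats this inside each of
the two intervals. The idea comes from \cite[Lemma 8]{Be}, which uses two
scales. Here we descend to intervals of bounded length, and control $V$
at every scale.

\begin{lemma}\label{scales}
Fix $M\ge40b/\eta$. There are a nondecreasing integer function $\tau$,
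with $1\le\tau(w)\le2k(w)$, and a positive function $p$, with
$p(w)\ge w^{-o(1)}$ as $w\to\infty$, such that
\[
\ov\big(P^z_{\tau(w)}(x),P^z_{\tau(w)}(x')\big)\ge p(w)
\]
whenever $x,x'\in E^w$, $\bar V(x),\bar V(x')\le M$, and
\begin{equation}\label{lateral}
V^*(z_s)\le M(\tau(w)-s+1)^2,\qquad1\le s\le\tau(w).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\alpha'\in(\alpha,1/2)$. Choose $w_*\ge3$ so that, for every
$w>w_*$, (\ref{seg}) holds and $k=k(w)$ satisfies
\[
2\lceil k^\alpha\rceil\le k\le w^{\alpha'},\quad 2k<w,\quad
\lambda^kMw\le1,\quad
M\sum_{j\ge0}a_j(2\lceil k^\alpha\rceil+j+1)^2\le bk.
\]
The last condition can be met because $2\alpha<1$.

For $w\le w_*$ put $\tau(w)=1$ and $p(w)=\delta_{Mw_*}^{\,w_*+1}$. The
claim then follows from Assumption \ref{local}. For $w>w_*$ put
\[
\tau(w)=k+\tau(k),\qquad p(w)=\tfrac\eta2\,p(k)^2 .
\]
By induction, $\tau$ is nondecreasing and $\tau(w)\le2k(w)$.

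We prove the overlap bound by induction on $w$. Let $w>w_*$ and
$\sigma=\tau(k)$. Split the state at time $k$ as $(Y^-,Y,Y^+)$, with
lengths $k,w-k,k$. The middle part has law $P_k(x)$. From then on it
evolves autonomously, as a narrowing chain
$Y^{(0)}=Y,Y^{(1)},\dots,Y^{(\sigma)}$. Given this chain and $Y^\pm$, the
two outer parts evolve as independent widening chains. At its step $s$,
the left one has as lateral values $z^-_{k+s}$ and the first entry of
$Y^{(s-1)}$. The right one has the last entry of $Y^{(s-1)}$ and
$z^+_{k+s}$.

We check the hypotheses of the lemma for these two chains. The values
$z^\pm_{k+s}$ satisfy (\ref{lateral}) at scale $k$, since
$\tau(w)-k=\sigma$. At each entry of $Y^{(s-1)}$ the mean of $V$ is at
most $2b$. So the probability that some inner lateral value violates
(\ref{lateral}) is at most $2\sum_{j\ge1}2b/(Mj^2)\le8b/M$. Finally, by
(\ref{mean}),
\[
k\,\EE\bar V(Y^\pm)\le2bk+M\sum_{j\ge0}a_j(\sigma+j+1)^2\le3bk,
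\]
so that $P(\bar V(Y^\pm)>M)\le3b/M$.

Couple the chains started from $x$ and $x'$ so that their middle parts
agree at time $k$ with probability at least $\eta$. When they agree, give
them the same continuation. With probability at least
$\eta-8b/M-12b/M\ge\eta/2$, the middle parts agree and the induction
hypothesis applies on both sides. On this event the conditional laws at
time $\tau(w)$ have overlap at least $p(k)^2$. Concavity gives the bound
$p(w)$.

It remains to estimate $p$. The function $c(w)=-\log(\eta p(w)/2)$ is
constant for $w\le w_*$ and satisfies $c(w)=2c(k(w))$ for $w>w_*$. If $j$
iterations of $k$ are needed to bring $w$ into $[1,w_*]$, then
$(\alpha')^{j-1}\log w\ge1$. Thus $c(w)=O((\log w)^\gamma)$, with
$\gamma=\log2/\log(1/\alpha')<1$.
\end{proof}

Repeated attempts bring the overlap close to one.

\begin{proposition}\label{pairs}
Fix $r\ge1$ and $M_0>0$. As $m\to\infty$,
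\[
\|P_m(x)-P_m(x')\|\to0,\qquad\|P^z_m(x)-P^z_m(x')\|\to0,
\]
uniformly over $2m\le w\le4m$, over $x,x'\in E^w$ with
$V^*(x),V^*(x')\le m^r$, and over $z$ with
$\sum_{s\le m}V^*(z_s)\le M_0m$.
\end{proposition}

\begin{proof}
Let $a_*=\max_ja_j$, $g=k(5m)$ and
$M=\max\{40b/\eta,\,16M_0,\,4(2b+a_*M_0)\}$. Up to time $m$, all the
vectors involved have length between $m$ and $5m$.

Consider the widening chain. Call a time $t'\le m$ {\it bad} if
$V^*(z_s)>M(t'-s+1)^2$ for some $s\le t'$. The number of bad times is at
most
\[
\sum_{t'\le m}\sum_{s\le t'}\frac{V^*(z_s)}{M(t'-s+1)^2}
\le\frac{2M_0m}M\le\frac m8 .
\]
The map $t\mapsto t+\tau(w+t)$ is injective. So, for large $m$, there are
at least $m/4$ times $t\in[g,m/2]$ for which $t+\tau(w+t)$ is not bad.
Select at least $m/(12g)$ of them, at mutual distance at least $3g$. To
each selected $t$ associate the {\it round} $[t-g,t+\tau(w+t)]$. The
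rounds lie in $[0,m]$ and have disjoint interiors.

Suppose that, at the start of a round, the sum of $V$ is at most
$m^{r+4}$ in each of the two chains. By (\ref{mean}), after $g$ steps the
mean of $\bar V$ is at most
\[
b(1+\lambda^gm^{r+4})+a_*M_0\le M/4
\]
for large $m$. So both chains have $\bar V\le M$ with probability at
least $1/2$. By Lemma \ref{scales}, their laws at the end of the round
have overlap at least $p_m/2$, where
$p_m=\min_{m\le w\le5m}p(w)\ge m^{-o(1)}$.

Couple the two chains maximally at the end of each round, given their
states at its start, and keep them together once they meet. By
(\ref{mean}), the sum of $V$ at any fixed time has mean $O(m^{r+2})$. The
probability that it exceeds $m^{r+4}$ at the start of some round is
therefore $O(1/m)$. Hence
\[
\|P^z_m(x)-P^z_m(x')\|\le(1-p_m/2)^{m/(12g)}+O(1/m)\longrightarrow0 .
\]
For the narrowing chain there are no bad times. We use the rounds
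$[t-g,t+k(w-t)]$, and (\ref{seg}) replaces Lemma \ref{scales}.
\end{proof}

Assumptions \ref{local} and \ref{segment} will be used only through
Proposition \ref{pairs}.

\section{Coupling on triangular blocks}\label{coupling}

An infinite family of laws can be pairwise close and have no common
minorant. Composing two kernels removes this difficulty, as in the
classical construction of small sets \cite[Chapter 5]{MT}.

\begin{lemma}\label{twostep}
Let $P$ and $P'$ be sub-Markov kernels from $A$ to $A'$ and from $A'$ to
$A''$. Let $\mu,\nu$ be probability measures on $A',A''$ such that
\[
\ov(P(a),\mu)\ge1-\varepsilon\quad\hbox{for all }a\in A,\qquad
\int\ov(P'(y),\nu)\,\mu(dy)\ge1-\varepsilon .
\]
Then there is a measure $\psi\le\nu$, of mass at least $1-2\varepsilon$,
such that $PP'(a)\ge\psi$ for all $a\in A$. If $P',\mu,\nu$ depend
measurably on a parameter, so does $\psi$.
\end{lemma}

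\begin{proof}
Let $f_a$ be the density of $P(a)\wedge\mu$ with respect to $\mu$, and
$f'(y,\cdot)$ that of $P'(y)\wedge\nu$ with respect to $\nu$. Both take
values in $[0,1]$, so $f_af'\ge f'-(1-f_a)$. Integrating in $y$ gives
\[
PP'(a)(ds)\ge\Big(\int f'(y,s)\mu(dy)-\varepsilon\Big)_+\nu(ds).
\]
Take the right-hand side as $\psi$.
\end{proof}

Let $n=4m$ and $Q=\{1,\dots,n\}^2$. For $1\le t\le2n-1$, let
$\Delta_t=Q\cap D_{t+1}$. We divide $Q$ into a lower and an upper
triangle, and single out a {\it cap} $\Gamma$ in the latter:
\[
S^-=\bigcup_{t\le n}\Delta_t,\qquad S^+=\bigcup_{t>n}\Delta_t,\qquad
\Gamma=\bigcup_{t\ge6m}\Delta_t .
\]
The field is a widening chain in $S^-$ and a narrowing chain in $S^+$.
The boundary $\bd S^+$ is the {\it main diagonal} $\Delta_n$, while
$\bd S^-=\{(i,0),(0,i):1\le i\le n\}$.

The {\it far part} $z(y)$ of $y\in E^{\bd S^-}$ is its restriction to the
sites with $i>2m$. The {\it rim} of $Q$ is the set
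$\{(i,n),(n,i):2m<i\le n\}$, which is contained in $\Gamma$. When the
plane is tiled by copies of $Q$, the far part of the boundary of a square
lies in the rims of the squares below it and to its left. We shall show
that, with high probability, the cap forgets the main diagonal, and the
main diagonal forgets all of the boundary except its far part.

Put $\theta=2^{-11}$ and $M_0=32b/\theta$. Define sets $A^\pm$ of
boundary conditions and sets $F^\pm$ of configurations as follows.
\begin{itemize}
\item $A^+$ consists of the $x\in E^{\Delta_n}$ with $V^*(x)\le n^9$.
\item $F^+$ consists of the configurations on $S^+$ with
$V^*\le n^{13}$, for which the sum of $V$ is at most $n^3$ on $\Gamma$
and at most $M_0m/2$ on the rim.
\item $A^-$ consists of the $y\in E^{\bd S^-}$ with $V^*(y)\le n^{13}$,
for which the sum of $V$ over $z(y)$ is at most $M_0m$.
\item $F^-$ consists of the configurations on $S^-$ with $V\le n^3$ on
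$\Delta_n$.
\end{itemize}

\begin{proposition}\label{minor}
For all large $m$, there are a probability measure $\phi^+$ and a
probability kernel $\phi^-$ such that
\begin{align*}
P(\mathbf X^x_{S^+}\in F^+,\ \mathbf X^x_\Gamma\in\cdot\,)
&\ge(1-\theta)\phi^+(\cdot),&&x\in A^+,\\
P(\mathbf X^y_{S^-}\in F^-,\ \mathbf X^y_{\Delta_n}\in\cdot\,)
&\ge(1-\theta)\phi^-(\cdot|z(y)),&&y\in A^-.
\end{align*}
\end{proposition}

\begin{proof}
Fix $e\in E$, and write $e$ also for any configuration with constant
value $e$. For large $m$ we have $e\in A^+$.

If $x\in A^+$, the mean of $V$ at each site of $S^+$ is at most
$2bn^{10}$. So $V$ exceeds $n^{13}$ somewhere in $S^+$ with probability
$O(1/n)$. Let $P$ and $P'$ be the kernels from $\Delta_{4m}$ to
$\Delta_{5m}$ and from $\Delta_{5m}$ to $\Delta_{6m}$, killed when a
value with $V>n^{13}$ is produced. Let $\mu=P_m(e)$ and $\nu=P_{2m}(e)$.
By convexity,
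\[
\int\|P_m(s)-\nu\|\,\mu(ds)\le
\iint\|P_m(s)-P_m(s')\|\,\mu(ds)\mu(ds').
\]
Proposition \ref{pairs}, with $r=14$, and the bound on the killing
probability show that Lemma \ref{twostep} applies on $A^+$ with
$\varepsilon=o(1)$.

Extend the resulting measure from $\Delta_{6m}$ to $\Gamma$ by means of
$K$. The extension has mass $1-o(1)$ and is bounded by the law of
$\mathbf X^e_\Gamma$. Under that law, $V$ has mean at most $2b$ at each
site when $m$ is large. The two constraints on sums in the definition of
$F^+$ therefore remove a mass of at most
$2b/n+16b/M_0=\theta/2+o(1)$. Normalizing what remains gives $\phi^+$.

For the lower triangle, fix the far part $z$ of an element of $A^-$. Let
$y^0\in A^-$ have far part $z$ and be equal to $e$ elsewhere. Let $\mu$
and $\nu$ be the laws of $\mathbf X^{y^0}$ on $\Delta_{3m}$ and
$\Delta_{4m}$. For any $y\in A^-$, the mean of $V$ at each site of $S^-$
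is at most $3bn^{14}$. So $V\le n^{17}$ throughout $S^-$ with probability
$1-O(1/n)$. From $\Delta_{2m}$ onwards, the lateral values of the
widening chain are the entries of $z$.

Apply Proposition \ref{pairs}, with $r=18$, between $\Delta_{2m}$ and
$\Delta_{3m}$ and again between $\Delta_{3m}$ and $\Delta_{4m}$. As
before, this verifies the hypotheses of Lemma \ref{twostep} for the
kernel from $\{y\in A^-:z(y)=z\}$ to $\Delta_{3m}$, followed by the
kernel from $\Delta_{3m}$ to $\Delta_{4m}$. Here $\varepsilon=o(1)$,
uniformly in $z$. Under $\nu$, the mean of $V$ at each site is at most
$b(1+nV(e)+M_0m)=O(n)$. The constraint $V^*\le n^3$ thus removes a mass
$O(1/n)$. Normalization gives $\phi^-(\cdot|z)$. For the remaining $z$,
let $\phi^-(\cdot|z)$ be the point mass at $e$.
\end{proof}

We also have to control $V$ when coalescence fails. For a configuration
$\mathbf X$ on $Q$ and a boundary condition $y$ on $\bd S^-$, put
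\[
H=\max_{v\in\Delta_n}V(X_v),\qquad
W=\sum_{t=n}^{2n-1}\lambda^{2n-t}\sum_{v\in\Delta_t}V(X_v),
\]
\[
J(y)=1\vee\frac12\sum_{i=1}^n\lambda^{n+1-i}
\big(V(y_{i,0})+V(y_{0,i})\big).
\]
The sites $(i,n)$ and $(n,i)$ belong to $\Delta_{n+i-1}$. So, if $y$ is
read from two neighbouring squares on which $W$ takes the values $W_1$
and $W_2$, then
\begin{equation}\label{JW}
J(y)\le1\vee W_1\vee W_2 .
\end{equation}

We now fix $m$ so large that Proposition \ref{minor} holds,
$n\ge3b\vee\theta^{-1}$, and $\lambda^{2m}\le n^{-12}$. Call an integer
variable $\omega$ {\it geometric} if $P(\omega\ge k)=\theta^k$ for
$k\ge0$. The next lemma combines the mixture coupling of \cite{MG,DP}
with the domination through Markov's inequality used in \cite{Ke}.

\begin{lemma}\label{maps}
Let $\omega$ be geometric and let $U$ be an independent uniform variable.
There are measurable maps $G^\pm,g^\pm$ with the following properties,
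for all $x\in E^{\Delta_n}$ and $y\in E^{\bd S^-}$.
\begin{enumerate}
\item[(i)] $G^+(\omega,U;x)\sim\mathbf X^x_{S^+}$ and
$G^-(\omega,U;y)\sim\mathbf X^y_{S^-}$.
\item[(ii)] Almost surely, the outputs of $G^-$ and $G^+$ satisfy,
respectively,
\[
H\le n^{3+\omega}J(y),\qquad
W\le n^{5+\omega}\big(1\vee\lambda^nV^*(x)\big).
\]
\item[(iii)] If $x\in A^+$, then almost surely $G^+(0,U;x)$ lies in $F^+$
and equals $g^+(U)$ on $\Gamma$. If $y\in A^-$, then almost surely
$G^-(0,U;y)$ equals $g^-(U;z(y))$ on $\Delta_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assumption \ref{drift} gives, in the lower and upper triangle
respectively,
\begin{gather*}
\EE H\le nb(1+2J(y))\le n^2J(y),\\
\EE W\le bn^2(1+n\lambda^nV^*(x))\le n^4(1\vee\lambda^nV^*(x)).
\end{gather*}
In either triangle, let $\ell$ be the least nonnegative integer that can
replace $\omega$ in (ii). It is a function of the boundary condition and
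the configuration. By Markov's inequality,
$P(\ell\ge k)\le n^{-k}\le\theta^k$. For boundary conditions outside
$A^\pm$, couple the configuration with $\omega$ through the quantiles of
$\ell$, so that $\ell\le\omega$.

Now take a boundary condition in $A^\pm$. Then $\ell=0$ on $F^\pm$. This
is clear for $F^-$, and on $F^+$ we have
$W\le\lambda^{2m}n^{15}+n^3\le n^5$. By Proposition \ref{minor}, the law
of the configuration can be written as $(1-\theta)\mu_0+\theta\mu_1$,
where $\mu_0$ is carried by $F^\pm$ and has marginal $\phi^+$ on
$\Gamma$, or $\phi^-(\cdot|z(y))$ on $\Delta_n$. Indeed, it suffices to
weight the law restricted to $F^\pm$ by the density of the right-hand
side in that proposition with respect to the left-hand side.

Split $U$ into two independent uniform variables. When $\omega=0$, use
the first to sample from $\phi^\pm$, which defines $g^\pm$, and the
second to complete a sample from $\mu_0$. When $\omega\ge1$, sample from
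$\mu_1$. For $k\ge1$,
\[
\mu_1(\ell\ge k)\le\theta^{k-1}=P(\omega\ge k\,|\,\omega\ge1),
\]
so a quantile coupling again gives $\ell\le\omega$. All these conditional
laws are measurable in the boundary condition, and can be realized as
functions of $U$.
\end{proof}

\section{Domination and oriented percolation}\label{domination}

Tile the plane by the squares $Q_q=nq+Q$, $q\in\Z^2$. We use the words
parent, ancestor and diagonal for the indices $q$ as well. The parents of
$q$ are denoted by $q'$ and $q''$.

Lemma \ref{maps}(ii) suggests dominating $\log_nW$ by a field which
decreases by one at each square and increases by the geometric variables
of that square. The smallest such field is a reflected last-passage
process, whose value at a square depends on infinitely many variables. We
use a larger field, built from independent finite branching clusters.
The clusters which reach a given square can then be sampled directly, as
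is done for cluster point processes in \cite{BK,MR}.

A {\it path} is a sequence $\gamma=(q_0,\dots,q_k)$, $k\ge0$, in which
each vertex is a parent of the next. Its {\it root} is $q_0$. For
$k\ge1$, let $\gamma^\circ=(q_0,\dots,q_{k-1})$. Give every path a
{\it mark} $\xi_\gamma=(\xi^-_\gamma,\xi^+_\gamma)$, all components being
independent and geometric. Put $|\xi_\gamma|=\xi_\gamma^-+\xi_\gamma^+$
and define the {\it load} of $\gamma$ by
\[
s(\gamma)=|\xi_\gamma|\quad(k=0),\qquad
s(\gamma)=s(\gamma^\circ)-1+|\xi_\gamma|\quad(k\ge1).
\]
A path is {\it alive} if all its initial subpaths, itself included, have
positive load. It is {\it born} if $k=0$ or $\gamma^\circ$ is alive.

Let $R_\rho$ be the largest number of vertices of an alive path with root
$\rho$, or zero if there is none. These variables are i.i.d. The marks
along an alive path with $k$ vertices add up to at least $k$, and
$\EE(2\theta)^{-|\xi_\gamma|}\le4$. Hence
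\begin{equation}\label{radius}
\pi_k:=P(R_\rho\ge k)\le2^k(8\theta)^k=\beta^k,\qquad\beta=2^{-7}.
\end{equation}
Say that $\rho$ {\it reaches} $q$ if $\rho\le q$ and
$R_\rho\ge h(q)-h(\rho)$. The root of a born path ending at $q$ reaches
$q$. By (\ref{radius}), almost surely only finitely many born paths end
at $q$.

Let $N_q$ be the largest load of a born path ending at $q$. Let
$\omega_q=(\omega^-_q,\omega^+_q)$ be the mark of the born path ending at
$q$ for which $s(\gamma)-|\xi_\gamma|$ is largest, with ties broken by a
fixed translation invariant rule.

\begin{lemma}\label{dominating}
The variables $\omega^\pm_q$, $q\in\Z^2$, are independent and geometric,
and
\begin{equation}\label{lindley}
N_q\ge\big((N_{q'}\vee N_{q''})-1\big)_++|\omega_q|.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the marks of all paths ending below $D_t$. They determine
$\omega_q$ for $h(q)<t$. They also determine which path is selected at
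each $q\in D_t$. The selected paths are distinct, and their marks are
independent of the conditioning. This proves the first claim. The largest
value of $s(\gamma)-|\xi_\gamma|$ among the born paths ending at $q$ is
$((N_{q'}\vee N_{q''})-1)_+$, which proves the second.
\end{proof}

Call $q$ {\it closed} if $N_q=N_{q'}=N_{q''}=0$, and {\it open}
otherwise. Let $B(q)$ be the smallest set which contains $q$ and both
parents of each of its open elements. Put
$r(q)=\max\{h(q)-h(\rho):\rho\in B(q)\}$.

\begin{proposition}\label{percolation}
For all $k\ge0$, $P(r(q)\ge k)\le2^{-k}$. In particular,
$\EE|B(q)|\le4$.
\end{proposition}

\begin{proof}
If $u$ is open, an alive path ends at $u$ or at a parent of $u$. Its root
$\rho\le u$ satisfies $R_\rho\ge1\vee(h(u)-h(\rho))$.

Suppose $r(q)\ge k\ge1$. Then some path of $k$ open vertices ends at $q$.
Start from $u_1=q$. Given $u_i$, choose a root $\rho_i$ for it as above
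and put $d_i=h(u_i)-h(\rho_i)$. Stop if $\sum_{l\le i}(d_l+1)\ge k$.
Otherwise let $u_{i+1}$ be the vertex of the path lying $d_i+1$ diagonals
below $u_i$.

The roots $\rho_i$ lie on distinct diagonals, so the variables
$R_{\rho_i}$ are independent. Given $u_i$ and $d_i$, there are $d_i+1$
choices for $\rho_i$ and $d_i+2$ choices for $u_{i+1}$. A union bound
gives
\[
P(r(q)\ge k)\le2^{-k}\sum_{j\ge1}
\Big(\sum_{d\ge0}2^{d+1}(d+1)(d+2)\beta^{1\vee d}\Big)^j .
\]
The inner sum is $28\beta+96\beta^2+320\beta^3+\dots<1/2$. Finally,
$\EE|B(q)|\le\sum_{k\ge0}(k+1)2^{-k}=4$.
\end{proof}

Let $U^\pm_q$ be independent uniform variables, independent of the marks.
By the {\it upper half} of a square we mean its main diagonal together
with its upper triangle. The boundary of $Q_q$ lies in the upper halves
of $Q_{q'}$ and $Q_{q''}$. Define a field $\mathbf X'$ on the upper
halves by three rules.
\begin{enumerate}
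\item If $q$ is closed, the main diagonal of $Q_q$ is $g^-(U^-_q;z)$,
where $z$ is read from the rims of $g^+(U^+_{q'})$ and $g^+(U^+_{q''})$.
\item If $q$ is open, its main diagonal is that of
$G^-(\omega^-_q,U^-_q;y)$, where $y$ is read from the upper halves of its
parents.
\item In both cases the upper triangle is $G^+(\omega^+_q,U^+_q;x)$,
where $x$ is the main diagonal.
\end{enumerate}
The recursion started from $q$ stays in $B(q)$, so it terminates almost
surely. Once the upper halves are known, fill the remaining sites of each
square from $G^-(\omega^-_q,U^-_q;y)$. Rule 1 follows the pattern of
\cite[Example 1]{DP}, with triangles in place of single sites.

\begin{theorem}\label{main}
Under Assumptions \ref{drift}, \ref{local} and \ref{segment}, there are
constants $C,c>0$ for which the following hold.
\begin{enumerate}
\item[(a)] $\mathbf X'$ is a stationary unilateral field with kernel $K$,
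and $\EE V(X'_0)\le b$. Every stationary unilateral field with kernel $K$
for which $\log V$ is integrable has the same law.
\item[(b)] The kernel is geometrically ergodic, in the following sense.
If a finite set $\Lambda$ lies at least $T\ge1$ diagonals above $D_t$,
then for every $x\in E^{D_t}$,
\begin{equation}\label{geometric}
\|\mathcal L(\mathbf X^x_\Lambda)-\mathcal L(\mathbf X'_\Lambda)\|
\le C|\Lambda|\,V_\Lambda(x)\,e^{-cT},
\end{equation}
where $V_\Lambda(x)$ is the maximum of $V(x_u)$ over the ancestors
$u\in D_t$ of $\Lambda$.
\item[(c)] For every box $\Lambda$, the algorithm described below returns
an exact sample of $\mathbf X'_\Lambda$. It makes $|\Lambda|$ draws from
$K$. In addition it uses, on average, at most $C|\partial_I\Lambda|$
random variables and evaluations of $G^\pm,g^\pm$. The probability that
it computes a value of the field at distance more than $T$ from $\Lambda$
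is at most $C|\partial_I\Lambda|e^{-cT}$.
\end{enumerate}
Conversely, if (\ref{geometric}) holds for some field $\mathbf X'$, then
Assumption \ref{segment} holds.
\end{theorem}

\begin{proof}
We begin with (b). Suppose first that $D_t$ is the union of the main
diagonals of the squares with $h(q)=j_0$. Starting from $x$, apply $G^+$
in these squares. Then apply $G^-$ and $G^+$ in all higher squares, in
increasing order, always with the variables $\omega_q^\pm,U_q^\pm$. By
Lemma \ref{dominating}, the boundary condition of each triangle is
independent of the variables used in it. The resulting field therefore
has the law of $\mathbf X^x$, and parts (ii) and (iii) of Lemma
\ref{maps} hold almost surely in every triangle. Write $H_u,W_u$ for the
values of $H,W$ on $Q_u$.

Fix $q$ with $j=h(q)-j_0\ge8$. Let $V_0$ be the maximum of $V$ on the
main diagonals of the squares $\rho\le q$ with $h(\rho)=j_0$, and put
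$k_0=\lfloor\log_nV_0\rfloor$. For $u\le q$ with $h(u)\ge j_0$, define
\[
I_u=k_0-(h(u)-j_0)+\max_\gamma\sum_{\rho\in\gamma}|\omega_\rho|,\qquad
\tilde N_u=N_u\vee I_u,
\]
where $\gamma$ ranges over the paths from $D_{j_0}$ to $u$. The term
$I_u$ accounts for the initial condition. For $h(u)>j_0$ we have
$I_u=(I_{u'}\vee I_{u''})-1+|\omega_u|$, so $\tilde N$ also satisfies
(\ref{lindley}).

We claim that $W_u\le n^{5+\tilde N_u}$. For $h(u)=j_0$, this follows
from Lemma \ref{maps}(ii), since $\lambda^nV_0\le n^{k_0}$. Suppose it
holds at both parents of $u$, and put
$l=\tilde N_{u'}\vee\tilde N_{u''}$. Then (\ref{JW}), Lemma
\ref{maps}(ii) and $\lambda^n\le n^{-9}$ give
\begin{equation}\label{HW}
H_u\le n^{8+\omega^-_u+l},\qquad
W_u\le n^{5+\omega^+_u+(\omega_u^-+l-1)_+}\le n^{5+\tilde N_u}.
\end{equation}
This proves the claim.

If $h(u)>j_0$ and $\tilde N_u=0$, then $|\omega_u|=0$ and $l\le1$, so
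$H_u\le n^9$ by (\ref{HW}). By Lemma \ref{maps}(iii), the upper triangle
of $Q_u$ then lies in $F^+$ and its cap is $g^+(U^+_u)$. Now let $\rho$
be closed, and suppose that its parents lie above $D_{j_0}$ and have
$I\le0$. The preceding observation applies to both of them. Hence the
boundary condition of $Q_\rho$ lies in $A^-$. Since $\omega^-_\rho=0$,
the main diagonal of $\mathbf X^x$ on $Q_\rho$ is the one prescribed by
Rule 1.

Consider the event that $r(q'),r(q'')<j/4$, and that $I_u\le0$ for all
$u\le q$ with $h(u)-j_0\ge j/2$. On this event, $\mathbf X^x$ obeys Rules
1--3 throughout $B(q')\cup B(q'')\cup\{q\}$. So it agrees with
$\mathbf X'$ on $Q_q$. We have $\EE\,32^{|\omega_\rho|}\le2$ and
$32^{k_0}\le V_0$. Thus, with $i=h(u)-j_0$,
\[
P(I_u>0)\le2^i\,2^{i+1}\,32^{k_0-i}\le2V_0\,8^{-i}.
\]
Together with Proposition \ref{percolation}, this gives
\begin{equation}\label{disagree}
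P(\mathbf X^x\ne\mathbf X'\hbox{ on }Q_q)\le
2\cdot2^{-j/4}+2(j+1)^2V_0\,8^{-j/2}.
\end{equation}

Now let $t$ be arbitrary. Replace $x$ by the fixed state $e$ at the sites
which are not ancestors of $\Lambda$; this does not change
$\mathcal L(\mathbf X^x_\Lambda)$. Using independent variables, run the
field for fewer than $n$ steps, up to a diagonal of the type just
considered. By Assumption \ref{drift},
$\EE V_0\le C_1(j+1)V_\Lambda(x)$ for a constant $C_1$. At most
$|\Lambda|$ squares meet $\Lambda$, and each has $j\ge T/n-3$. Averaging
(\ref{disagree}) and summing over these squares proves (\ref{geometric})
for $T\ge11n$. Smaller values of $T$ are covered by increasing $C$.

For (a), take $x\equiv e$ and let $t\to-\infty$. By (b), the laws on
finite sets converge in total variation to those of $\mathbf X'$. A
translation only changes $t$, so $\mathbf X'$ is stationary. The
conditional laws given by $K$ pass to the limit. Assumption \ref{drift}
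gives $\EE(V(X'_0)\wedge R)\le b$ for every $R$, hence
$\EE V(X'_0)\le b$. Let $\mathbf X''$ be another stationary unilateral
field with $\log V$ integrable. A fixed $\Lambda$ has $O(T)$ ancestors on
the diagonal $T$ steps below it, so
\[
P\big(V_\Lambda(\mathbf X'')>e^{cT/2}\big)\le
O(T)\,P(\log V(X''_0)>cT/2)\longrightarrow0 .
\]
Conditioning on that diagonal and using (b), we get
$\mathbf X''_\Lambda\sim\mathbf X'_\Lambda$.

We turn to (c). The algorithm computes $\mathbf X'$ on $\bd\Lambda$ from
its definition, and then fills $\Lambda$ by successive draws from $K$. No
site of $\bd\Lambda$ has an ancestor in $\Lambda$, so by (a) the output
has the right law. To compute $\mathbf X'$ on $Q_q$, it suffices to know
$(N_u,\omega_u,U_u^\pm)$ for $u$ in $B(q')\cup B(q'')\cup\{q\}$ and for
the parents of these squares. They are found by exploring backwards from
$q$. Proposition \ref{percolation} gives the tail bound in (c), and shows
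that the mean number of squares examined is $O(|\partial_I\Lambda|)$. It
remains to sample $(N_u,\omega_u)$, given everything revealed before,
with a bounded mean number of random variables.

To examine $u$, we reveal which roots reach $u$, and the marks of all the
born paths from those roots. This determines $(N_u,\omega_u)$. At any
stage, finitely many roots have been revealed. Of any other root $\rho$
we know only that $R_\rho<d_\rho$. Here $d_\rho\ge1$ is the least value
of $h(\tilde u)-h(\rho)$ over the squares $\tilde u\ge\rho$ already
examined, or $\infty$ if there is none. Distinct roots remain
conditionally independent. An unrevealed root $\rho\le u$ with
$h(u)-h(\rho)=k$ thus reaches $u$ with conditional probability
\begin{equation}\label{thin}
\frac{(\pi_k-\pi_{d_\rho})_+}{1-\pi_{d_\rho}}\le\pi_k\le\beta^k,
\end{equation}
where $\pi_\infty=0$.

Propose each root $\rho\le u$ at distance $k$ independently with
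probability $\beta^k$. To do so, first sample the largest proposed
distance. Its distribution function is
$i\mapsto\prod_{k>i}(1-\beta^k)^{k+1}$, which has an exponential tail.
Given that its value is $i$, the whole proposed set can be sampled with
$O(1+i^2)$ variables. Discard the roots already revealed, and thin the
others so as to obtain the probabilities (\ref{thin}). For each retained
root, sample $R_\rho$ and then the marks of its born paths, one after
another, from their conditional laws. These laws do not involve $K$. They
are found by finite calculations, because $\{R_\rho\ge k\}$ depends on
finitely many marks, truncated at $k$.

A root with $R_\rho=i$ has fewer than $2^{i+1}$ born paths. So the
conditional mean number of new marks is at most
\[
\sum_{k\ge0}(k+1)\sum_{i\ge k}\frac{2^{i+1}\beta^i}{1-\beta}<\infty .
\]
These bounds do not depend on what was revealed earlier. The mean total
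cost is therefore at most a constant times the mean number of squares
examined, which proves (c).

For the converse, let $x,x'\in E^w$ have $\bar V\le M$, so that
$V^*\le Mw$. By (\ref{geometric}),
$\|P_{k(w)}(x)-P_{k(w)}(x')\|\le2CMw^2e^{-cw^\alpha}$, which tends to
zero for every $\alpha\in(0,1/2)$.
\end{proof}

\begin{remark}\label{only}
Parts (a)--(c) hold for every kernel which satisfies Assumption
\ref{drift} and the conclusion of Proposition \ref{pairs}, since nothing
else was used in Sections \ref{coupling} and \ref{domination}.
\end{remark}

\section{The class of uniformly ergodic kernels}\label{uniform}

Theorem \ref{main} concerns exponential convergence, whereas the boundary
case $\delta=1-p_c$ of (\ref{doeblin}) allows slower rates. In this
section $K$ is arbitrary. We give the analogue for fields of the
characterization of Foss and Tweedie \cite{FT}. It is elementary when $E$
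is finite, and Lemma \ref{twostep} handles the general case. Put
\[
d(\ell,t)=\sup_{x,x'\in E^{\ell+t}}\|P_t(x)-P_t(x')\| .
\]
This quantity is nondecreasing in $\ell$ and nonincreasing in $t$.

\begin{theorem}\label{all}
The following are equivalent.
\begin{enumerate}
\item[(i)] $K$ is uniformly ergodic.
\item[(ii)] For each $\ell$, $d(\ell,t)\to0$ as $t\to\infty$.
\item[(iii)] There is $\varepsilon>0$ such that, for each $\ell$, some
$t\ge1$ and some probability measure $\phi$ on $E^\ell$ satisfy
$P_t(x)\ge\varepsilon\phi$ for all $x\in E^{\ell+t}$.
\end{enumerate}
When they hold, the equilibrium law on any box can be sampled by a
coupling from the past which terminates almost surely.
\end{theorem}

\begin{proof}
Assume (i). Enclose a segment of length $\ell$ in a box, and take a
quadrant whose two sides are far from the box. For large $t$, the
boundary of this quadrant lies above the diagonal $t$ steps below the
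segment. Conditioning on the values on that boundary gives (ii).

Assume (ii). Choose $t_1,t_2\ge1$ with $d(\ell,t_1)\le1/4$ and
$d(\ell+t_1,t_2)\le1/4$. Apply Lemma \ref{twostep} to $P_{t_2}$ followed
by $P_{t_1}$, with $\mu=P_{t_2}(e)$ and $\nu=P_{t_1+t_2}(e)$. This gives
(iii) with $\varepsilon=1/2$.

Assume (iii), and fix a box $\Lambda$. We can successively choose lower
and lower diagonals so that the segments $\Sigma_0,\Sigma_1,\dots$ of
ancestors of $\Lambda$ on them have the following property: the kernel
from $\Sigma_{i+1}$ to $\Sigma_i$ is minorized with constant
$\varepsilon$. As in \cite{MG}, realize these kernels by independent
random maps, each of which is made constant by a coin with success
probability $\varepsilon$. Go back to the first success, run the maps
forward, and continue from $\Sigma_0$ to $\Lambda$ with $K$.

The output agrees with the field started from any configuration on
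$\Sigma_i$, except with probability at most $(1-\varepsilon)^i$. Its law
is therefore the uniform limit of the laws on $\Lambda$ obtained from
distant diagonals. These limits are consistent and translation invariant,
and define a stationary unilateral field. For fixed $i$, the segment
$\Sigma_i$ lies inside any quadrant whose sides are far enough from
$\Lambda$. Conditioning on $\Sigma_i$ gives (i).
\end{proof}

Let $\kappa=\sup_{y,y'\in E^2}\|K(\cdot|y)-K(\cdot|y')\|$, and define
$t_{\rm mix}(\ell)=\inf\{t\ge1:d(\ell,t)\le1/2\}$.

\begin{corollary}\label{gap}
Suppose $\kappa<1$. Then either
\[
\limsup_{\ell\to\infty}\frac{\log t_{\rm mix}(\ell)}{\log\ell}\ge\frac12,
\]
or $t_{\rm mix}(\ell)=O(\log\ell)$ and Theorem \ref{main} applies with
$V\equiv1$. The second alternative holds if $\kappa<p_c$. If
$\kappa=p_c$, the conditions of Theorem \ref{all} hold.
\end{corollary}

\begin{proof}
Assumptions \ref{drift} and \ref{local} hold with $V\equiv1$. If the
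upper limit is smaller than $1/2$, Assumption \ref{segment} holds with
$\eta=1/2$, and (\ref{geometric}) gives the logarithmic bound.

For the last two claims we use disagreement percolation \cite{BM}. Couple
two fields maximally at each site. A disagreement requires a disagreement
at a parent, and has conditional probability at most $\kappa$. So
$d(\ell,t)$ is at most $\ell$ times the probability that a path of $t$
open sites ends at the origin, in oriented site percolation with
parameter $\kappa$. This probability decays exponentially for
$\kappa<p_c$ \cite{Du}, and tends to zero for $\kappa=p_c$ \cite{BG,GH}.
\end{proof}

Condition (\ref{doeblin}) implies $\kappa\le1-\delta\le p_c$. So the
corollary recovers the uniform ergodicity, the exact sampling and the
cost bound obtained from that condition in \cite{DP}. We do not know
whether the exponent $1/2$ can be increased.

\begin{remark}
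When $V\equiv1$, every boundary condition lies in $A^\pm$, and the
dominating field is not needed. One can draw the variables $\omega^\pm_q$
directly and call $q$ closed when
$\omega^-_q=\omega^+_{q'}=\omega^+_{q''}=0$. The result is the block
algorithm of \cite[Section 4]{DP}, with their parameters $l=n$ and $d=2$,
except that whole triangles are updated at once. With this change, that
algorithm applies to every kernel with $\kappa<1$ and
$t_{\rm mix}(\ell)=O(\ell^\alpha)$ for some $\alpha<1/2$.
\end{remark}

\section{Examples}\label{examples}

\noindent{\bf Example 1.} We begin with a continuous state space and an
arbitrarily small minorization constant. Let $E=\mathbb R/\Z$, and let
$K(\cdot|y_1,y_2)$ be the law of $f(y_1,y_2)+\zeta$. Assume that $f$ is
measurable and that $f(\cdot,y_2)$ preserves Lebesgue measure for each
$y_2$. One such map is $2y_1+f_0(y_2)$, with any measurable $f_0$. Assume
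that the density of $\zeta$ lies between $\delta>0$ and $C_0<\infty$.
Then $\kappa\le1-\delta$.

We use the entropy method, which is applied to finite alphabets in
\cite{MST}. For $x\in E^w$, let $\mathcal H_t$ be the relative entropy of
$P_t(x)$ with respect to the uniform law. Then
$\mathcal H_1\le w\log C_0$. Write the law of $\zeta$ as a mixture of the
uniform law, with weight $\delta$, and a residual law. One step of the
chain applies $f$, adds residual noise, and then replaces each entry by a
uniform variable, independently with probability $\delta$.

The first two operations send the uniform law to the uniform law, so they
do not increase relative entropy. By the chain rule and convexity, the
third multiplies it by at most $1-\delta$. Hence
$\mathcal H_t\le(1-\delta)^{t-1}w\log C_0$. Pinsker's inequality now gives
Assumption \ref{segment} with $V\equiv1$. So Theorem \ref{main} applies
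for every $\delta>0$.

\medskip
\noindent{\bf Example 2.} Let $E=\mathbb R^d$, and consider the
autoregression
\begin{equation}\label{ar}
X_{i,j}=f(X_{i-1,j},X_{i,j-1})+\zeta_{i,j},
\end{equation}
with i.i.d. noise. Suppose that
\[
|f(y)-f(y')|\le c_1|y_1-y_1'|+c_2|y_2-y_2'|,\qquad
c_1,c_2>0,\quad c_1+c_2<1 .
\]
Stationary solutions of equations of this type are constructed in
\cite{DT}. We show that parts (a)--(c) of Theorem \ref{main} hold as soon
as $\zeta$ has a density and $\EE|\zeta|^p<\infty$ for some $p\in(0,1]$.

Take $V(s)=1+|s|^p$. Iterating (\ref{ar}) bounds $|X_v|$ by a linear
combination of the boundary terms $|x_u|$ and the terms
$|f(0,0)|+|\zeta_u|$, over $u\le v$. The coefficient at $u$ is at most
$(c_1+c_2)^{h(v)-h(u)}$. Subadditivity of $s\mapsto s^p$ gives Assumption
\ref{drift} with $\lambda=(c_1+c_2)^p$.

By Remark \ref{only}, it remains to check the conclusion of Proposition
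\ref{pairs}. Put $a=|f(y)-f(y')|$. Translation is continuous in $L^1$, so
for some $C_0$,
\[
\|K(\cdot|y)-K(\cdot|y')\|\le(c_1\wedge c_2)1_{\{a>0\}}+C_0a .
\]
The Kantorovich distance between these two laws is at most $a$, and it is
unchanged when their common part is subtracted \cite[Chapter 1]{Vi}.
Hence they have a maximal coupling $(X,\tilde X)$ with
$\EE|X-\tilde X|\le a$, which can be chosen measurably in $(y,y')$. Put
$\varrho(s,s')=|s-s'|+\epsilon1_{\{s\ne s'\}}$. Then
\[
\EE\varrho(X,\tilde X)\le(1+\epsilon C_0)
\big(c_1\varrho(y_1,y_1')+c_2\varrho(y_2,y_2')\big).
\]
Choose $\epsilon>0$ with $\chi=(1+\epsilon C_0)(c_1+c_2)<1$, and use this
coupling at every site. For both chains in Proposition \ref{pairs}, and
for any common lateral values, the probability of a disagreement at time
$m$ is at most $5m\chi^m(2m^{r/p}+\epsilon)/\epsilon$. This tends to
zero, as required.

\medskip
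\noindent{\bf Example 3.} In Example 2, take $d=1$,
$f(y_1,y_2)=a(y_1+y_2)$ with $0<a<1/2$, and standard Cauchy noise. This
kernel has no global minorization and is not uniformly ergodic. By
uniqueness, its equilibrium field has the law of
\[
X'_v=\sum_{u\le v}c_{v-u}\zeta_u,\qquad
c_{(i,j)}=\binom{i+j}ia^{i+j}.
\]

A field is a {\it finitary factor} of an i.i.d. field if it is a
translation equivariant function of that field, and each of its values is
determined after reading a ball whose radius is an almost surely finite
stopping time. We allow equivariance under a subgroup of finite index
only. The constructions of \cite{DP,Be} produce such factors. We show
that $\mathbf X'$ is not one, by a large deviation obstruction of the
kind used in \cite{BS}.

Let $\mathcal A_L$ be the event that $|X'_v|>1$ for all
$v\in\{1,\dots,L\}^2$. Suppose that $\mathbf X'$ is a finitary factor.
Then $\{|X'_0|\le1\}$ contains an event of positive probability which
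depends only on a fixed ball. Its translates along a sufficiently sparse
sublattice are independent. So $P(\mathcal A_L)\le e^{-cL^2}$ for some
$c>0$ and all large $L$.

On the other hand, for $v\in\{1,\dots,L\}^2$ write
$X'_v=c_v\zeta_0+Y_v$, where $c_v\ge a^{2L}$. The family $(Y_v)$ is
independent of $\zeta_0$, and each $Y_v$ is Cauchy with scale at most
$1/(1-2a)$. For large $L$, we thus have $\max_v|Y_v|\le L^3$ with
probability at least $1/2$. It follows that
\[
P(\mathcal A_L)\ge\tfrac12P\big(\zeta_0>(L^3+1)a^{-2L}\big)\ge e^{-CL},
\]
a contradiction. Nevertheless, Theorem \ref{main} samples this field
exactly on a square of side $L$, with $L^2+O(L)$ variables on average. It
can do so because the thinning step (\ref{thin}) decides which of
infinitely many roots reach a square without inspecting them one by one.

\begin{thebibliography}{99}

\bibitem{Be} J. B\'erard, Coupling from the past for exponentially
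ergodic one-dimensional probabilistic cellular automata.
arXiv:2106.07219 (2021).

\bibitem{BM} J. van den Berg, C. Maes, Disagreement percolation in the
study of Markov fields. {\it Ann. Probab.} {\bf 22}: 749--763 (1994).

\bibitem{BS} J. van den Berg, J.E. Steif, On the existence and
nonexistence of finitary codings for a class of random fields. {\it Ann.
Probab.} {\bf 27}: 1501--1522 (1999).

\bibitem{BG} C. Bezuidenhout, G. Grimmett, The critical contact process
dies out. {\it Ann. Probab.} {\bf 18}: 1462--1482 (1990).

\bibitem{BK} A. Brix, W.S. Kendall, Simulation of cluster point processes
without edge effects. {\it Adv. Appl. Prob.} {\bf 34}: 267--280 (2002).

\bibitem{BMM} A. Bu\v si\'c, J. Mairesse, I. Marcovici, Probabilistic
cellular automata, invariant measures, and perfect sampling. {\it Adv.
Appl. Prob.} {\bf 45}: 960--980 (2013).

\bibitem{DP} E. De Santis, M. Piccioni, Perfect simulation for unilateral
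fields. arXiv preprint (February 2004).

\bibitem{DT} P. Doukhan, L. Truquet, A fixed point approach to model
random fields. {\it ALEA} {\bf 3}: 111--132 (2007).

\bibitem{Du} R. Durrett, Oriented percolation in two dimensions. {\it
Ann. Probab.} {\bf 12}: 999--1040 (1984).

\bibitem{FT} S.G. Foss, R.L. Tweedie, Perfect simulation and backward
coupling. {\it Stochastic Models} {\bf 14}: 187--203 (1998).

\bibitem{GW} R.F. Galbraith, D. Walley, Ergodic properties of a
two-dimensional binary process. {\it J. Appl. Prob.} {\bf 17}: 124--133
(1980).

\bibitem{GH} G. Grimmett, P. Hiemer, Directed percolation and random
walk. In {\it In and Out of Equilibrium}, 273--297. Birkh\"auser, Boston,
2002.

\bibitem{Ka} O. Kallenberg, {\it Random Measures, Theory and
Applications}, Chapter 1. Springer, Cham, 2017.

\bibitem{Ke} W.S. Kendall, Geometric ergodicity and perfect simulation.
{\it Electron. Comm. Probab.} {\bf 9}: 140--151 (2004).

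\bibitem{MST} I. Marcovici, M. Sablik, S. Taati, Ergodicity of some
classes of cellular automata subject to noise. {\it Electron. J. Probab.}
{\bf 24} (2019).

\bibitem{MT} S.P. Meyn, R.L. Tweedie, {\it Markov Chains and Stochastic
Stability}. Springer, London, 1993.

\bibitem{MR} J. M{\o}ller, J.G. Rasmussen, Perfect simulation of Hawkes
processes. {\it Adv. Appl. Prob.} {\bf 37}: 629--646 (2005).

\bibitem{MG} D.J. Murdoch, P.J. Green, Exact sampling from a continuous
state space. {\it Scand. J. Statist.} {\bf 25}: 483--502 (1998).

\bibitem{Pi} D.K. Pickard, Unilateral Markov fields. {\it Adv. Appl.
Prob.} {\bf 12}: 655--671 (1980).

\bibitem{PW} J.G. Propp, D.B. Wilson, Exact sampling with coupled Markov
chains and applications to statistical mechanics. {\it Random Structures
Algorithms} {\bf 9}: 223--252 (1996).

\bibitem{Vi} C. Villani, {\it Topics in Optimal Transportation}. AMS,
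Providence, 2003.

\end{thebibliography}
\end{document}
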